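\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\X}{{\bf X}}
\newcommand{\A}{{\bf A}}
\newcommand{\veta}{\boldsymbol\eta}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title[The price of locality on networks]{The price of locality in constrained strongly convex optimization on networks with random costs}
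\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study strongly convex minimization on a network of $N$ agents under fixed local convex constraints, when the linear part of the cost is random. No constraint qualification, rank condition or smoothness is assumed. We give a divide-and-conquer algorithm that fixes the $k$ variables on a separator once, by a global random draw based on a single earlier cost vector, and then serves each new cost vector with one local solve per region. Its output is feasible. With $c$ the modulus of strong convexity, its expected optimality gap is at most $4\sigma^2k/c$ if the costs satisfy a log-Sobolev inequality with constant $\sigma^2$, and at most $3\sigma^2\sqrt{Nk}/c$ if they are independent with range $\sigma$.

We prove lower bounds for interaction radius at least $8$. For log-Sobolev costs, on every graph of bounded degree, no feasible local algorithm does better in the worst case, up to a constant factor and a doubling of the radius. Hence, among families of bounded degree, feasible local algorithms achieve a uniformly vanishing gap per agent exactly on the hyperfinite ones. For these costs the worst-case gap per agent at radius $R$ is of order $(\ln R)/R$ over graphs of polynomial growth with exponent $d>1$, and of order $1/R$ on large grids. For bounded independent costs it is of order $1/\sqrt R$ on large grids.
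\end{abstract}

\maketitle

\section{Introduction}

Let $\cG=(V,E)$ be a graph of large order $N$ whose vertices are agents. This paper concerns the problem
\begin{subequations}\label{problem}
\begin{equation}
\min_{\x\in\bR^N}\ F(\x)-\langle\z,\x\rangle,\qquad F=\sum_{i\in V}f_i,
\end{equation}
subject to linear equations attached to the vertices of $W\subseteq V$,
\begin{equation}\label{problem.eq}
\A\x={\bf b},
\end{equation}
and to convex inequalities attached to the vertices of $U\subseteq V$,
\begin{equation}\label{problem.ineq}
g_l(\x)\le0,\quad l\in U.
\end{equation}
\end{subequations}
Each $f_i$, each $g_l$ and each row of $\A$ involves only the variables within distance $m$ of its vertex, and $F$ is $c$-strongly convex. These objects describe the network and do not change. The cost vector $\z$, which may hold prices or noisy measurements, is random, and $z_i$ is observed at vertex $i$. We ask how well the network can do if every agent must decide from the costs within distance $R$.

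Emirov, Song and Sun \cite{ESS1,ESS2} introduced a divide-and-conquer (DAC) algorithm in which fusion centers solve local problems with the surrounding variables frozen. They proved exponential convergence on graphs of polynomial growth. Their theorem needs a smooth objective and a lower bound on the singular values of every local block of $\A$. Inequalities are replaced by a logarithmic barrier, whose curvature enters the required radius. Other locality theorems have the same character. Those of Rebeschini and Tatikonda \cite{RT} and of Brown et al.\ \cite{Brown} depend on the spectrum of the constraints, and those of Shin, Anitescu and Zavala \cite{SAZ1,SAZ2} on uniform linear independence of the active constraints. Condition numbers of the constraints also govern the worst-case complexity of decentralized first-order methods \cite{Yar}. Uniform conditioning already fails for the equations $x_i=x_{i+1}$ on a long path, and for flow conservation on a large grid.

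We show that for random costs no conditioning is needed, and that the attainable accuracy is governed by how cheaply the graph can be cut. The algorithm has three steps.
\begin{enumerate}
\item \emph{Decomposition}: remove a set $S$ of $k$ vertices, so that the rest of the graph falls into noninteracting regions of diameter at most $R$.
\item \emph{Initialization}: once, off line, draw the values on $S$ from the Gibbs distribution of a single earlier instance.
\item \emph{Local computation}: for each new cost vector, solve one local problem per region with the values on $S$ frozen.
\end{enumerate}
The output satisfies all constraints exactly. If the law of $\z$ satisfies a log-Sobolev inequality with constant $\sigma^2$, as Gaussian and uniform costs do, the expected optimality gap is at most $4\sigma^2k/c$. For independent costs with range $\sigma$, it is at most $3\sigma^2\sqrt{Nk}/c$ (Theorem \ref{main.thm}). No property of $\A$, ${\bf b}$ or $g_l$ appears in these bounds. The random draw matters: for some problems with binary costs, freezing just two variables at the \emph{solution} of the earlier instance causes a gap of order $N$ (Section \ref{warm.subsection}).

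The second half of the paper gives lower bounds. Let $\tau_R$ be the least number of edges cut by a partition of $V$ into sets of diameter at most $R$. Let $P_R$ be the expected gap of the best feasible algorithm of radius $R$, in the worst case over problems with log-Sobolev costs. For $m\ge8$ we prove that, on every connected graph,
\[
C^{-1}\,\frac{\sigma^2}{c}\,\tau_{2R}\ \le\ P_R\ \le\ C\,\frac{\sigma^2}{c}\,\tau_R,
\]
where $C$ depends only on $m$ and the maximal degree (Theorem \ref{price.thm}). So hyperfiniteness, which also holds for planar graphs of bounded degree, is the exact condition under which feasible local computation succeeds. The gap per agent is of order $(\ln R)/R$ in the worst case over graphs of polynomial growth with exponent $d>1$ and density constant at least $4$. On large grids it is of order $1/R$ for log-Sobolev costs and $1/\sqrt R$ for bounded independent costs. There the same orders bound the mean square error of infeasible algorithms from below (Theorem \ref{sharp.thm}).

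These guarantees differ in kind from those of \cite{ESS2}. They hold in expectation and on average over the agents, and the error decreases with $R$ rather than with the number of iterations. The initialization is a global computation, and we do not bound its arithmetic cost. Some global information is unavoidable (Section \ref{global.subsection}).

The cost of decentralization under random data was studied for chains of agents by Rusmevichientong and Van Roy \cite{RVR}, and for finite decision sets with correlation decay by Gamarnik, Goldberg and Weber \cite{GGW}. Cutting a graph into small pieces is a standard approximation method \cite{Baker,HKNO} when each cut edge can be repaired at bounded cost, which is not the case here. Our upper bound uses the principle that little mutual information implies little overfitting \cite{RZ,XR}; Gibbs sampling and transport inequalities are combined for Lipschitz losses in \cite{GLL}. Our lower bound rests on a converse, over the reals and on every graph, to the separator bound of Bravyi, Poulin and Terhal \cite{BPT} for local linear codes. Baspin \cite{Baspin} proved converses for binary codes, tight on lattices and partial on weak expanders.

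Section \ref{setting.section} states the assumptions. Section \ref{dac.section} presents the algorithm and the main theorems. Section \ref{examples.section} gives examples, and Section \ref{proofs.section} contains the proofs.

\section{Problem setting}\label{setting.section}

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm. For $T\subseteq V$ we write $\#T$ for its cardinality, $\chi_T\x=[x_i]_{i\in T}$ for restriction, and $\chi_T^*$ for extension by zero. The letters $m$ and $R$ denote positive integers, and $K$ is the set of vectors satisfying \eqref{problem.eq} and \eqref{problem.ineq}.

\subsection{Graphs and their partitions}
The graph $\cG$ is finite, simple and connected, with $N\ge2$ vertices and maximal degree $\Delta$. Let $\rho$ be its geodesic distance. We write $B(i,r)$ and $B(T,r)$ for the sets of vertices within distance $r$ of $i$ and of $T$. Diameters are measured with $\rho$.

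We define $\tau_R=\tau_R(\cG)$ as the minimum, over partitions of $V$ into sets of diameter at most $R$, of the number of edges joining different parts. A family of graphs of uniformly bounded degree is \emph{hyperfinite} \cite{Elek} if $\tau_R/N\to0$ uniformly over the family as $R\to\infty$. The usual definition bounds the size of the parts instead of their diameter, which is equivalent for bounded degree.

The graph has \emph{polynomial growth} with exponent $d$ and density $D_1$ if
\begin{equation}\label{growth}
\#B(i,r)\le D_1(r+1)^d\quad\text{for all } i\in V,\ r\ge0.
\end{equation}
We assume \eqref{growth} only where we say so.

\subsection{Objective functions and costs}

\begin{assumption}\label{f.assump}
Each $f_i:\bR^N\to\bR$ depends only on $x_j$, $j\in B(i,m)$. The function $F$ is continuous on $K$, and $F-\frac c2\|\cdot\|^2$ is convex on $K$, where $c>0$.
\end{assumption}

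For $f\ge0$ put $\Ent_\mu(f)=\int f\ln f\,d\mu-\int f\,d\mu\,\ln\int f\,d\mu$.

\begin{assumption}\label{z.assump}
The law $\mu$ of $\z$ satisfies one of the following conditions, where $\sigma>0$.
\begin{itemize}
\item[(LS)] It has a density, and $\Ent_\mu(f^2)\le2\sigma^2\int\|\nabla f\|^2d\mu$ for all locally Lipschitz $f\in L^2(\mu)$.
\item[(BI)] The coordinates $z_i$ are independent, and each lies in a fixed interval of length $\sigma$.
\end{itemize}
\end{assumption}

Condition (LS) holds for every nondegenerate Gaussian law with covariance at most $\sigma^2{\bf I}$. The uniform law on $[0,1]^N$ is the image of the standard Gaussian under a $(2\pi)^{-1/2}$-Lipschitz map, so it satisfies (LS) with $\sigma^2=1/(2\pi)$. Neither condition restricts the mean of $\z$.

\subsection{Fusion centers and local algorithms}
We call $S\subseteq V$ an \emph{$R$-separator} if $V\setminus S$ is a union of regions $D_\lambda$, $\lambda\in\Lambda$, such that
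\begin{equation}\label{separator}
\operatorname{diam}D_\lambda\le R\quad\text{and}\quad\rho(D_\lambda,D_{\lambda'})>2m\ \text{ for }\lambda\ne\lambda'.
\end{equation}
Each region is served by a fusion center located in it.

An \emph{$R$-local algorithm} is a measurable map $\X=\X(\z,\omega)\in\bR^N$, with $\omega$ a random variable independent of $\z$, such that $X_i$ depends only on $\omega$ and on $z_j$, $j\in B(i,R)$. It is \emph{feasible} if $\X\in K$ almost surely. The map may depend in any way on $\cG$, $F$, $K$ and $\mu$. This covers every method that, after arbitrary preprocessing, uses $R$ rounds of communication between neighbors.

\subsection{Constraints}

\begin{assumption}\label{K.assump}
The matrix $\A=[a(l,j)]_{l\in W,j\in V}$ has $a(l,j)=0$ whenever $\rho(l,j)>m$. Each $g_l:\bR^N\to\bR$ is convex and depends only on $x_j$, $j\in B(l,m)$. The set $K$ is nonempty.
\end{assumption}

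The rows of $\A$ may be dependent, and there need be no strictly feasible point. The objectives and constraints of \cite{ESS2} satisfy Assumptions \ref{f.assump} and \ref{K.assump}, with $2m$ in place of $m$, whenever $K$ is nonempty.

Problem \eqref{problem} has a unique solution $\x^*(\z)$. For $\x\in K$, its \emph{optimality gap} satisfies
\begin{equation}\label{gap}
\cE(\x,\z):=F(\x)-\langle\z,\x\rangle-\min_{{\bf u}\in K}\big(F({\bf u})-\langle\z,{\bf u}\rangle\big)\ \ge\ \frac c2\|\x-\x^*(\z)\|^2 .
\end{equation}

\section{Divide-and-conquer algorithm and its optimality}\label{dac.section}

We describe the algorithm and bound its gap in Section \ref{alg.subsection}, and we compare it with all other local algorithms in Section \ref{opt.subsection}.

\subsection{The algorithm and its accuracy}\label{alg.subsection}
Let $S\subseteq V$ be nonempty, and let $Y=\chi_SK$. For $\y\in Y$ define
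\begin{equation}\label{frozen}
v(\y,\z)=\min\big\{F(\x)-\langle\z,\x\rangle:\ \x\in K,\ \chi_S\x=\y\big\},
\end{equation}
and let $\x(\y,\z)$ be the minimizer. Let $d\y$ be Lebesgue measure on the affine hull of the convex set $Y$, or the unit mass if $Y$ is a point. For $\beta>0$, the Gibbs density is
\begin{equation}\label{gibbs}
p_\z(\y)=\frac{e^{-\beta v(\y,\z)}}{\int_Ye^{-\beta v(\y',\z)}\,d\y'},\qquad\y\in Y .
\end{equation}
It is log-concave. Given an earlier cost vector $\z'$, we draw $\veta$ from $p_{\z'}$, and we answer the new cost vector $\z$ with
\begin{equation}\label{output}
\widehat\x=\x(\veta,\z)\in K .
\end{equation}

Suppose that $S$ is an $R$-separator. By \eqref{separator}, every ball of radius $m$ meets at most one region. The constraints whose balls meet no region hold because $\veta\in Y$. Thus the feasible set in \eqref{frozen} is a product over the regions, and the objective is a sum over them plus a constant. Consequently $\chi_{D_\lambda}\widehat\x$ is the unique solution of
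\begin{equation}\label{local}
\min_{\bf u}\ \sum_{i\in B(D_\lambda,m)}f_i\big(\chi_{D_\lambda}^*{\bf u}+\chi_S^*\veta\big)-\langle\chi_{D_\lambda}\z,{\bf u}\rangle,
\end{equation}
where $\chi_{D_\lambda}^*{\bf u}+\chi_S^*\veta$ must satisfy the constraints attached to $B(D_\lambda,m)$. This is the local problem of \cite{ESS2}, with the inequalities kept as they are. So \eqref{output} is a feasible $R$-local algorithm, with $\omega=\veta$; see Algorithm \ref{alg}.

\begin{algorithm}[t]
\caption{DAC algorithm with a Gibbs initialization.}\label{alg}
\begin{algorithmic}
\STATE{\bf Input}: an $R$-separator $S$ with regions $D_\lambda$, a number $\beta>0$, and one earlier cost vector $\z'$.
\STATE{\bf Initialization} (once, off line): draw $\veta$ from $p_{\z'}$, and store $\eta_j$, $j\in S\cap B(D_\lambda,2m)$, at the fusion center $\lambda$.
\STATE{\bf Local computation} (for each new $\z$): every fusion center $\lambda$ collects $z_i$, $i\in D_\lambda$, and solves \eqref{local}.
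\STATE{\bf Output}: the vector $\widehat\x$ equal to $\veta$ on $S$ and to the local solutions on the regions.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main.thm}
Suppose that Assumptions \ref{f.assump}, \ref{z.assump} and \ref{K.assump} hold. Let $S\subseteq V$ have $k\ge1$ elements. Let $\z'$ and $\z$ have law $\mu$, with $\z$ independent of $(\z',\veta)$.
\begin{itemize}
\item[(i)] Under {\rm(LS)}, the choice $\beta=c/\sigma^2$ gives
\[
\frac c2\,\bE\|\widehat\x-\x^*(\z)\|^2\le\bE\,\cE(\widehat\x,\z)\le\frac{4\sigma^2}{c}\,k .
\]
\item[(ii)] Under {\rm(BI)}, the choice $\beta=(c/\sigma^2)\sqrt{k/N}$ gives
\[
\frac c2\,\bE\|\widehat\x-\x^*(\z)\|^2\le\bE\,\cE(\widehat\x,\z)\le\frac{3\sigma^2}{c}\sqrt{Nk}.
\]
\end{itemize}
\end{theorem}

The algorithm needs only $\sigma$, the type of the law and one sample of it. If $S$ is empty we put $\widehat\x=\x^*(\z)$, and both bounds hold trivially.

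\begin{corollary}\label{growth.cor}
Suppose that Assumptions \ref{f.assump}, \ref{z.assump} and \ref{K.assump} hold. If $\cG$ satisfies \eqref{growth} and $R\ge4m$, set
\[
\epsilon_R=\frac{4m}{R}\ln\big(D_1(R+1)^d\big).
\]
If $\cG$ is a grid $\{1,\dots,n\}^d$, set instead $\epsilon_R=2md^2/R$. Then there is an $R$-separator with at most $\epsilon_RN$ vertices. With it, the expected gap per agent $N^{-1}\bE\,\cE(\widehat\x,\z)$ of Algorithm \ref{alg} is at most $4\sigma^2\epsilon_R/c$ under {\rm(LS)}, and at most $3\sigma^2\sqrt{\epsilon_R}/c$ under {\rm(BI)}.
\end{corollary}

\subsection{Optimality among local algorithms}\label{opt.subsection}
The obstruction to feasible local computation is a system of local equations that has many solutions but no localized one. The argument of \cite{BPT} bounds the dimension of its solution space by the size of an $R$-separator. The next theorem shows that this bound is attained, up to a factor depending on the degree, on every graph.

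\begin{theorem}\label{kernel.thm}
For every $R$ and every $\delta\in(0,1)$ there are $W\subseteq V$ and a matrix $\A=[a(l,j)]_{l\in W,j\in V}$ such that
\begin{itemize}
\item[(i)] $a(l,j)=0$ whenever $\rho(l,j)>8$, and $\|\A-\chi_W\|\le\delta$;
\item[(ii)] no nonzero vector in $\ker\A$ has support of diameter at most $R$;
\item[(iii)] $\dim\ker\A\ge\tau_R/(4\Delta)$.
\end{itemize}
\end{theorem}

All singular values of this matrix lie in $[1-\delta,1+\delta]$. Yet by (ii), the iteration of \cite{ESS2} with subdomains of diameter at most $R$ never leaves a feasible starting point. So the local stability assumption of that paper cannot be replaced by stability of $\A$ itself.

Fix $m$, $c$ and $\sigma$. Define the \emph{price of locality} by
\[
P_R(\cG)=\sup\ \inf_{\X}\ \bE\,\cE(\X,\z).
\]
The supremum is over all problems on $\cG$ that satisfy Assumptions \ref{f.assump} and \ref{K.assump} and condition (LS). The infimum is over all feasible $R$-local algorithms. Define $P'_R(\cG)$ in the same way with (BI).

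\begin{theorem}\label{price.thm}
Let $m\ge8$ and $b_m=\max_i\#B(i,m)$. For every connected graph and every $R$,
\begin{equation}\label{price.LS}
\frac{\sigma^2}{8\Delta c}\,\tau_{2R}\le P_R(\cG)\le\frac{4b_m\sigma^2}{c}\,\tau_R
\end{equation}
and
\begin{equation}\label{price.BI}
\frac{\sigma^2}{32\Delta c}\,\tau_{2R}\le P'_R(\cG)\le\frac{3\sigma^2}{c}\sqrt{b_mN\tau_R}.
\end{equation}
Algorithm \ref{alg} achieves the upper bounds. In particular, for a family of graphs of uniformly bounded degree, $P_R/N\to0$ uniformly as $R\to\infty$ if and only if the family is hyperfinite. The same holds for $P'_R$.
\end{theorem}

Finally, the logarithm in Corollary \ref{growth.cor} cannot be removed under (LS), and on grids both rates are optimal.

\begin{theorem}\label{sharp.thm}
{\rm(i)} Let $m\ge8$ and $d>1$. There is $\gamma_d>0$ such that, for all large $R$, some graph of maximal degree $3$ satisfies \eqref{growth} with $D_1=4$ and has
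\[
P_R(\cG)\ge\gamma_d\,\frac{\sigma^2}{c}\,\frac{\ln R}{R}\,N .
\]

{\rm(ii)} Let $m\ge2$, and let $\cG$ be the grid $\{1,\dots,n\}^d$ with $n\ge4R+2$. There are two problems satisfying Assumptions \ref{f.assump} and \ref{K.assump}, one with {\rm(LS)} and one with {\rm(BI)}, on which every $R$-local algorithm, feasible or not, has
\[
\bE\|\X-\x^*(\z)\|^2\ge\frac{\sigma^2N}{24c^2R}\quad\text{and}\quad
\bE\|\X-\x^*(\z)\|^2\ge\frac{\sigma^2N}{4000c^2\sqrt R},
\]
respectively.
\end{theorem}

We do not know whether the mean square error of infeasible algorithms is bounded below by a multiple of $\tau_{2R}$ on every graph of bounded degree.

\section{Examples}\label{examples.section}

We first revisit the losses tested numerically in \cite{ESS2}. We then show why the initialization is random and why it is global.

\subsection{Distance, quadratic and entropy losses}
Let $F$ be quadratic and $K$ affine. Then $p_{\z'}$ is a Gaussian density centered at $\chi_S\x^*(\z')$, and $\x^*$ is an affine map. Hence $\bE\veta=\chi_S\x^*(\bE\z)$. Since $v(\cdot,\z)$ is convex, Jensen's inequality shows that Theorem \ref{main.thm} remains true with this vector in place of $\veta$.

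In the first experiment of \cite{ESS2}, $F=\frac12\|\cdot\|^2$, the costs are uniform on $[0,1]^N$, and each $x_l$, $l\in W$, must equal the average of its neighbors. Then $\x^*(\bE\z)$ is the constant vector $1/2$, so no global computation is needed. Freezing $k$ variables at $1/2$ has expected gap at most $2k/\pi$, for every choice of $W$.

For $F=\sum_ix_i\ln x_i$, with $0\le x_i\le M$ and any fixed feasible system of local equations, Theorem \ref{main.thm} applies with $c=1/M$. No barrier is used, and the unbounded curvature at zero plays no role.

\subsection{The plain warm start can fail}\label{warm.subsection}
This example uses the two-dimensional shadow of the Klee--Minty cube \cite{GHOT}. On a path of order $N=2\ell$, name the variables $u_1,w_1,\dots,u_\ell,w_\ell$, and put $u_0=w_0=0$. Take $m=2$, $F=\frac12\|\cdot\|^2$, a small $\delta>0$, and the constraints
\[
\big|u_j-\tfrac12\big|\le\tfrac12-\tfrac14u_{j-1},\qquad
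w_j=\tfrac1{16}w_{j-1}+\delta\big(u_j-\tfrac14u_{j-1}\big).
\]
Then $0\le u_j\le1$, and by induction
\[
\frac{w_j}{\delta}-u_j^2=\sum_{i\le j}16^{\,i-j}\big(u_i-\tfrac14u_{i-1}\big)\big(1-\tfrac14u_{i-1}-u_i\big).
\]
All terms are nonnegative. So $w_j=\delta u_j^2$ exactly when each $u_i$, $i\le j$, is at an end of its interval. The lower end lies in $[0,\frac14]$ and the upper end in $[\frac34,1]$, so in that case $u_j$ determines $u_{j-1},\dots,u_1$.

Give $u_j$ the cost $5\xi_j$, with independent uniform signs $\xi_j$, and give $w_j$ the cost $0$. Eliminate the $w_j$. For small $\delta$, the derivative of the objective in $u_j$ is $-5\xi_j+r_j$ with $|r_j|\le2$ on $K$. Consider the point at which $u_j$ is at its upper end if $\xi_j=1$, and at its lower end otherwise. The multipliers of the active constraints there are given by $\nu_{\ell+1}=0$ and $\nu_j=5-\xi_jr_j-\xi_j\nu_{j+1}/4$. They all lie in $[0,10]$, so this point is the solution.

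It follows that freezing $u_j$ and $w_j$ at their values in $\x^*(\z')$ freezes $u_1,\dots,u_j$. Each of these is then wrong by at least $1/2$ with probability $1/2$, and by \eqref{gap} the expected gap is at least $j/16$. Every $R$-separator contains three consecutive vertices among the last $R+6$, when $N\ge R+6$. So with any $R$-separator, the plain warm start has expected gap at least $(N-R-6)/32$. Corollary \ref{growth.cor} gives $O(N/\sqrt R)$ for the same problem.

\subsection{Global information and independence}\label{global.subsection}
On a path of even order, take $F=\frac12\|\cdot\|^2$ and the constraints $x_i=x_{i+1}$. Let $\z^\pm$ be $0$ on the left half and $\pm1$ on the right half. The two solutions are the constants $\pm1/2$, but at least $N/2-R$ agents see the same costs in both cases. So an $R$-local rule that does not know the sign has mean square error at least $(N/2-R)/4$ for one of the signs.

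Each of the two point masses satisfies (BI). Hence some global information on the law is necessary. Their equal mixture shows that independence cannot simply be dropped from (BI).

\section{Proofs}\label{proofs.section}

\subsection{Proof of Theorem \ref{main.thm}}
For $\y\in Y$ put $\Gamma(\y,\z)=\cE(\x(\y,\z),\z)$. This differs from $v(\y,\z)$ by a function of $\z$ alone, so
\[
p_\z(\y)=e^{-\beta\Gamma(\y,\z)}/Z(\z),\qquad Z(\z)=\int_Ye^{-\beta\Gamma(\y,\z)}\,d\y .
\]
The function $\Gamma(\cdot,\z)$ is finite and convex on $Y$, and it vanishes at $\y^*(\z)=\chi_S\x^*(\z)$. By \eqref{gap},
\begin{equation}\label{coercive}
\Gamma(\y,\z)\ge\frac c2\|\y-\y^*(\z)\|^2,
\end{equation}
so $0<Z(\z)<\infty$. The relative boundary of $Y$ is a null set. Off it, $\Gamma$ is continuous in $\y$, and by the next lemma also in $\z$, hence jointly measurable. All gradients below are taken in $\z$.

\begin{lemma}\label{basic.lem}
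For all $\y\in Y$ and $\z,\widetilde\z\in\bR^N$, the following hold.
\begin{itemize}
\item[(a)] $\Gamma(\y,\cdot)$ is differentiable, $\|\nabla\Gamma\|^2\le2\Gamma/c$, and
\[
\big|\Gamma(\y,\widetilde\z)-\Gamma(\y,\z)-\langle\nabla\Gamma(\y,\z),\widetilde\z-\z\rangle\big|\le\|\widetilde\z-\z\|^2/(2c).
\]
\item[(b)] $\sqrt{\Gamma(\y,\widetilde\z)}\le\sqrt{\Gamma(\y,\z)}+\|\widetilde\z-\z\|/\sqrt{2c}$.
\item[(c)] $\int_Y\Gamma(\y,\z)p_\z(\y)\,d\y\le k/\beta$, and hence $\int_Y\|\nabla\Gamma\|^2p_\z\,d\y\le2k/(c\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
For a nonempty closed convex $K'\subseteq K$, let $\varphi(\z)=\max_{\x\in K'}(\langle\z,\x\rangle-F(\x))$, with maximizer $\x_\z$. Strong convexity gives $\langle\z,\x\rangle-F(\x)\le\varphi(\z)-\frac c2\|\x-\x_\z\|^2$ on $K'$, with equality at $\x_\z$. Add $\langle\widetilde\z-\z,\x\rangle$ and maximize over $\x$ to get
\[
0\le\varphi(\widetilde\z)-\varphi(\z)-\langle\x_\z,\widetilde\z-\z\rangle\le\|\widetilde\z-\z\|^2/(2c).
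\]
The function $\Gamma(\y,\cdot)$ is the difference of two such functions, for $K'=K$ and for $K'=\{\x\in K:\chi_S\x=\y\}$. Thus $\nabla\Gamma=\x^*(\z)-\x(\y,\z)$, and (a) follows with \eqref{gap}.

By (a), with $t=\|\widetilde\z-\z\|$ and $\Gamma=\Gamma(\y,\z)$, we have
$\Gamma(\y,\widetilde\z)\le\Gamma+t\sqrt{2\Gamma/c}+t^2/(2c)$. This is (b).

Part (c) is a standard fact about log-concave densities; compare \cite{KV}. For $0<t<1$, the map $\y\mapsto\y^*+t(\y-\y^*)$ sends $Y$ into itself, and its Jacobian is at least $t^k$. By convexity, it multiplies $\Gamma$ by at most $t$. Hence $Z\ge t^k\int_Ye^{-\beta t\Gamma}d\y$, that is, $\int_Ye^{\beta(1-t)\Gamma}p_\z\,d\y\le t^{-k}$. Jensen's inequality gives $\beta(1-t)\int_Y\Gamma p_\z\,d\y\le k\ln(1/t)$. Let $t\to1$.
\end{proof}

By (c), the draw $\veta$ is good for the earlier cost vector. The next lemma transfers this to the new one. Let $q(\y)=\int p_\z(\y)\,\mu(d\z)$ be the density of $\veta$. Let $\mu_\y(d\z)=p_\z(\y)\mu(d\z)/q(\y)$ be the law of $\z'$ given $\veta=\y$. The mutual information between $\z'$ and $\veta$ is
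\begin{equation}\label{info}
I=\int_Y\KL(\mu_\y\|\mu)\,q(\y)\,d\y=\int_Y\Ent_\mu\big(\z\mapsto p_\z(\y)\big)\,d\y ,
\end{equation}
where $\KL$ is relative entropy. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{transfer.lem}
Suppose that $\mathcal W_2^2(\nu,\mu)\le\Theta(\KL(\nu\|\mu))$ for all $\nu\ll\mu$, with $\Theta$ concave and nondecreasing. Then
\[
\big(\bE\,\Gamma(\veta,\z)\big)^{1/2}\le\sqrt{k/\beta}+\sqrt{\Theta(I)/(2c)} .
\]
\end{lemma}

\begin{proof}
Fix $\y$ and apply Lemma \ref{basic.lem}(b) to a coupling of $\mu$ and $\mu_\y$. Minkowski's inequality and optimization over the coupling give
\[
\Big(\int\Gamma(\y,\cdot)\,d\mu\Big)^{1/2}\le\Big(\int\Gamma(\y,\cdot)\,d\mu_\y\Big)^{1/2}+\Big(\frac{\Theta(\KL(\mu_\y\|\mu))}{2c}\Big)^{1/2}.
\]
Take norms in $L^2(q\,d\y)$. The left side becomes $(\bE\,\Gamma(\veta,\z))^{1/2}$. The first term on the right becomes $(\bE\,\Gamma(\veta,\z'))^{1/2}$, which is at most $\sqrt{k/\beta}$ by Lemma \ref{basic.lem}(c). Jensen's inequality bounds the second.
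\end{proof}

We use three published inequalities.
\begin{itemize}
\item Under (LS), $\mathcal W_2^2(\nu,\mu)\le2\sigma^2\KL(\nu\|\mu)$. This is the Otto--Villani theorem \cite{OV,BGL}.
\item If $\mu$ is a product of $N$ laws, then $\nu$ and $\mu$ have a coupling in which the expected number of unequal coordinates is at most $\sqrt{N\KL(\nu\|\mu)/2}$. This is Marton's inequality \cite{Marton}; see \cite[Chapter 8]{BLM}. Under (BI) it gives $\mathcal W_2^2(\nu,\mu)\le\sigma^2\sqrt{N\KL(\nu\|\mu)/2}$.
\item If $\mu$ is the product of $\mu_1,\dots,\mu_N$, then $\Ent_\mu(f)\le\sum_i\int\Ent_{\mu_i}(f)\,d\mu$; see \cite[Chapter 4]{BLM}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{main.thm}]
The first inequality in each part is \eqref{gap}. Since $\cE(\widehat\x,\z)=\Gamma(\veta,\z)$, it remains to bound $I$.

(i) By Lemma \ref{basic.lem}(a), $\|\nabla e^{-\beta\Gamma}\|\le Ce^{-\beta\Gamma/2}$, with $C$ depending on $\beta$ and $c$. By \eqref{coercive} and Lemma \ref{basic.lem}(b), the map $\y^*$ is Lipschitz. So \eqref{coercive} provides an integrable majorant locally in $\z$, and $Z$ can be differentiated under the integral sign. Thus $p_\z(\y)$ is positive and locally Lipschitz in $\z$, and
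\[
\nabla\ln p_\z(\y)=-\beta\Big(\nabla\Gamma(\y,\z)-\int_Y\nabla\Gamma(\y',\z)\,p_\z(\y')\,d\y'\Big).
\]
Apply (LS) to $\z\mapsto\sqrt{p_\z(\y)}$ in \eqref{info}, and bound the variance by the second moment. By Lemma \ref{basic.lem}(c),
\[
I\le\frac{\sigma^2}{2}\int\!\!\int_Y\|\nabla\ln p_\z\|^2p_\z\,d\y\,d\mu\le\frac{\sigma^2\beta^2}{2}\cdot\frac{2k}{c\beta}=k .
\]
Lemma \ref{transfer.lem} with $\Theta(t)=2\sigma^2t$ now gives $(\bE\,\Gamma(\veta,\z))^{1/2}\le2\sigma\sqrt{k/c}$.

(ii) Let $\z^i$ be $\z$ with its $i$-th coordinate replaced by an independent copy, and put
\[
J_i=\int_Y(p_\z-p_{\z^i})\ln\frac{p_\z}{p_{\z^i}}\,d\y,\qquad u_i(\y)=\beta\big(\Gamma(\y,\z^i)-\Gamma(\y,\z)\big).
\]
By Jensen's inequality, $\Ent_{\mu_i}(f)$ is at most the covariance of $f$ and $\ln f$ under $\mu_i$. With \eqref{info} and the product inequality for entropy, this gives $I\le\frac12\sum_i\bE J_i$.

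By Lemma \ref{basic.lem}, $u_i$ is square integrable for both $p_\z$ and $p_{\z^i}$. It differs from $\ln(p_\z/p_{\z^i})$ by a constant, so $J_i=\int_Y(p_\z-p_{\z^i})u_i\,d\y<\infty$. For $a,b>0$ we have $(a-b)^2/(a+b)\le\frac12(a-b)\ln(a/b)$. The Cauchy--Schwarz inequality therefore gives
\[
J_i^2\le\frac{J_i}{2}\int_Y(p_\z+p_{\z^i})\,u_i^2\,d\y .
\]
Since $\z$ and $\z^i$ are exchangeable, $\bE J_i\le\bE\int_Yu_i^2p_\z\,d\y$. By Lemma \ref{basic.lem}(a),
\[
u_i^2\le\beta^2\Big(\sigma|\partial_i\Gamma(\y,\z)|+\frac{\sigma^2}{2c}\Big)^2\le2\beta^2\sigma^2|\partial_i\Gamma(\y,\z)|^2+\frac{\beta^2\sigma^4}{2c^2}.
\]
Sum over $i$ and use Lemma \ref{basic.lem}(c):
\[
I\le\frac{2\beta\sigma^2k}{c}+\frac{\beta^2\sigma^4N}{4c^2}=2k\sqrt{\frac kN}+\frac k4\le\frac{9k}{4}.
\]
Lemma \ref{transfer.lem} with $\Theta(t)=\sigma^2\sqrt{Nt/2}$ gives
\[
\bE\,\Gamma(\veta,\z)\le\big(1+(9/32)^{1/4}\big)^2\,\frac{\sigma^2}{c}\sqrt{Nk}\le\frac{3\sigma^2}{c}\sqrt{Nk}.\qedhere
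\]
\end{proof}

\subsection{Proof of Corollary \ref{growth.cor}}
By Theorem \ref{main.thm}, it suffices to construct the separators. Under \eqref{growth} we use ball growing \cite{Awerbuch}. Put $J=\lfloor R/(4m)\rfloor+1$. Then $J>R/(4m)$ and $2mJ\le R$.

Start with $V'=V$. Pick $i\in V'$ and let $n_j=\#(B(i,2mj)\cap V')$. Since $n_0=1$ and $n_J\le D_1(R+1)^d\le e^{J\epsilon_R}$, some $j<J$ has $n_{j+1}\le e^{\epsilon_R}n_j$. Make $B(i,2mj)\cap V'$ a region. Its diameter is at most $4m(J-1)\le R$. Put the other vertices of $B(i,2m(j+1))\cap V'$ into $S$. Their number is $n_{j+1}-n_j\le\epsilon_Rn_{j+1}$. Delete all $n_{j+1}$ vertices from $V'$ and repeat. Later regions are at distance more than $2m$ from this one, and in the end $\#S\le\epsilon_RN$.

On the grid, let $\ell=\lfloor R/d\rfloor+1$. Divide each axis, from its start, into alternating runs of $\ell$ free values and $2m$ wall values. Let $S$ consist of the points with at least one wall coordinate. The regions are boxes of diameter at most $d(\ell-1)\le R$, and $\#S\le2mdN/(\ell+2m)\le2md^2N/R$. \qed

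\subsection{Proof of Theorem \ref{kernel.thm}}
Let $\cT$ be the family of nonempty subsets of $V$ of diameter at most $R$, and let $e(T)$ be the number of edges leaving $T$. For a function $h$ on $V$, write $h(T)=\sum_{i\in T}h(i)$. We first use duality to find where equations can be spared. We then round the answer to whole numbers of equations, and give those equations generic coefficients.

\begin{lemma}\label{dual.lem}
There is $h:V\to\bR$ such that $h(V)\ge\tau_R$ and $h(T)\le e(T)$ for all $T\in\cT$. In particular $h(i)\le\Delta$ for all $i$.
\end{lemma}

\begin{proof}
Consider the fractional partition problem (compare \cite{Lovasz})
\[
\tau^*=\min\Big\{\sum_{T\in\cT}\alpha_Te(T):\ \alpha_T\ge0,\ \sum_{T\ni i}\alpha_T=1\text{ for all }i\in V\Big\}.
\]
It is feasible, because singletons belong to $\cT$. Linear programming duality gives $h$ with $h(T)\le e(T)$ on $\cT$ and $h(V)=\tau^*$.

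To see that $\tau_R\le\tau^*$, we round an optimal $\alpha$ as in \cite{KT}. Draw sets independently with probabilities proportional to $\alpha_T$, and assign each vertex to the first draw that contains it. Almost surely this is a partition into members of $\cT$. An edge is cut only if the first set meeting it contains exactly one of its ends. The sets meeting it have total weight at least $1$. So the edge is cut with probability at most the total weight of the sets containing exactly one end. Summing over the edges, the expected number of cut edges is at most $\tau^*$.
\end{proof}

\begin{lemma}\label{hall.lem}
There are integers $n(i)\ge0$ and sets $Q(i)\subseteq B(i,4)$, $i\in V$, such that $n(V)\le N-\tau_R/(4\Delta)$ and
\[
n\big(\{i\in V:\ Q(i)\cap T\ne\emptyset\}\big)\ge\#T\quad\text{for all }T\in\cT .
\]
\end{lemma}

\begin{proof}
By the theorem of Sekanina and Karaganis \cite{Karaganis}, the vertices of a connected graph can be numbered $1,\dots,N$ so that $\rho(i,i+1)\le3$ for all $i<N$. Let $Q(i)$ be the union of the balls $B(j,1)$ over the vertices $j$ with $|j-i|\le1$. Then $Q(i)\subseteq B(i,4)$. With $h$ from Lemma \ref{dual.lem}, put $H_0=0$ and
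\[
H_i=\frac{h(1)+\dots+h(i)}{4\Delta},\qquad n(i)=1-\lceil H_i\rceil+\lceil H_{i-1}\rceil .
\]
Since $H_i-H_{i-1}\le1/4$, we have $n(i)\ge0$. Also $n(V)=N-\lceil H_N\rceil\le N-\tau_R/(4\Delta)$. For every interval $L$ of consecutive numbers,
\begin{equation}\label{interval}
n(L)>\#L-\frac{h(L)}{4\Delta}-1 .
\end{equation}

Fix $T\in\cT$, and let $T'=\{i:Q(i)\cap T\ne\emptyset\}$. This set consists of $B(T,1)$ together with the predecessors and successors of its elements. Let $r=\#(T'\setminus T)$. Every edge leaving $T$ ends in $T'\setminus T$, so $e(T)\le\Delta r$. Hence
\[
h(T')\le e(T)+\Delta r\le2\Delta r .
\]

Suppose that $T'$ consists of $s$ maximal intervals. There are $s-1$ gaps between them. An element of $T'$ next to a gap does not lie in $B(T,1)$, since its neighbor in the gap would otherwise lie in $T'$. Each maximal interval contains an element of $B(T,1)$, so no element is next to two gaps. Therefore $r\ge2(s-1)$. Summing \eqref{interval} over the maximal intervals,
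\[
n(T')>\#T+r-\frac r2-s\ge\#T-1 .
\]
Since $n(T')$ is an integer, it is at least $\#T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kernel.thm}]
Form a matrix with columns indexed by $V$ that has, for each $i$, exactly $n(i)$ rows with independent indeterminates on $Q(i)$ and zeros elsewhere. Let $T\in\cT$. All nonempty subsets of $T$ lie in $\cT$. So by Lemma \ref{hall.lem} and Hall's theorem, the columns in $T$ can be matched to distinct rows through nonzero entries. The corresponding minor is a nonzero polynomial. Choose real values for the indeterminates at which none of these finitely many minors vanishes.

Let ${\bf B}$ consist of a maximal linearly independent set of rows of the resulting matrix. Passing to ${\bf B}$ does not change the kernel, so the columns of ${\bf B}$ in each $T\in\cT$ are independent. A nonzero term in a nonzero maximal minor of ${\bf B}$ assigns to the rows distinct vertices in their supports. Index the rows by these vertices, and call the set of them $W$. Each row is supported in a ball of radius $4$, and hence within distance $8$ of its index.

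Put $\A=\chi_W+t{\bf B}$. For each $T\in\cT$, some minor of $\A$ of order $\#T$ on the columns $T$ is a polynomial in $t$ whose leading coefficient is a nonzero minor of ${\bf B}$. So (ii) holds for all but finitely many $t$, and (i) holds for small $t$. Finally, $\dim\ker\A\ge N-\#W\ge N-n(V)\ge\tau_R/(4\Delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{price.thm}}
For the upper bounds, take a partition that attains $\tau_R$. Choose one end of each cut edge, and let $S$ be the union of the balls of radius $m$ around the chosen ends. Then $\#S\le b_m\tau_R$. If two vertices of different parts are within distance $2m$, a shortest path between them contains a chosen end, so one of the two lies in $S$. Thus $S$ is an $R$-separator, and Theorem \ref{main.thm} applies.

For the lower bounds, take $\A$ from Theorem \ref{kernel.thm} with $2R$ in place of $R$. Let $K=\ker\A$ and $F=\frac c2\|\cdot\|^2$. Let the $z_i$ be independent, with mean zero and variance $s^2$. For (LS) take them Gaussian with $s=\sigma$. For (BI) take $z_i=\pm\sigma/2$, so that $s=\sigma/2$. Then $\x^*(\z)={\bf P}\z/c$, where ${\bf P}$ is the orthogonal projection onto $K$.

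Let $\X$ be feasible and $R$-local. If $z_j$ is replaced by an independent copy, then $\X$ changes only on $B(j,R)$, a set of diameter at most $2R$. Almost surely the change lies in $\ker\A$, so it is zero. Replacing the coordinates one at a time shows that $\X(\z,\omega)=\X(\widetilde\z,\omega)$ almost surely, for an independent copy $\widetilde\z$. Thus $\X$ is independent of $\z$. By \eqref{gap},
\[
\bE\,\cE(\X,\z)\ge\frac c2\,\bE\|\X-\x^*(\z)\|^2\ge\frac c2\,\bE\|\x^*(\z)\|^2=\frac{s^2\dim K}{2c}\ge\frac{s^2\tau_{2R}}{8\Delta c}.
\]
This proves \eqref{price.LS} and \eqref{price.BI}. The last assertion of the theorem follows because $b_m$ is bounded in terms of $m$ and $\Delta$. \qed

\subsection{Proof of Theorem \ref{sharp.thm}}
(i) There is $h_0>0$ such that, for every large even $n$, some $3$-regular graph on $n$ vertices has $e(T)\ge h_0\#T$ whenever $\#T\le n/2$ \cite{Bollobas}. Let $n$ be the least even number with $n\ge R^{(d-1)/2}$, and let $\ell=\lceil2R/\log_2(n/6)\rceil$. Then $\ell$ is of order $R/\ln R$, so $n\le\ell^{d-1}$ for large $R$. Form $\cG$ by replacing each edge of such a graph with a path of length $\ell$. Then $\Delta=3$ and $N\le3n\ell/2\le3\ell^d/2$.

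A ball of radius $r<\ell$ has at most $4r+1$ vertices, and a ball of radius $r\ge\ell$ has at most $N$. So \eqref{growth} holds with $D_1=4$.

A set of diameter at most $2R$ contains at most $3\cdot2^{2R/\ell}\le n/2$ of the original vertices. A partition into such sets therefore separates the ends of at least $h_0n/2$ original edges, and it cuts each of the corresponding paths. Hence $\tau_{2R}\ge h_0n/2\ge h_0N/(3\ell)$, and \eqref{price.LS} gives the claim.

\smallskip
(ii) By scaling, we may take $c=\sigma=1$. Let $F=\frac12\|\cdot\|^2$. For $L\le n$, the grid contains at least $N/(2L)$ disjoint straight segments of $L$ vertices. We put constraints only within these segments, so that the problem splits over them.

For (LS), take $L=4R+2$ and standard Gaussian costs, and require consecutive variables in a segment to be equal. On a segment, each $x_i^*$ is the average of its $L$ costs. Agent $i$ sees at most $L/2$ of them, so $\bE(X_i-x_i^*)^2\ge1/(2L)$. The total error is at least $N/(4L)\ge N/(24R)$.

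For (BI), take $\ell=2R$ and $L=2\ell+1$. Name the variables of a segment $u_1,w_1,\dots,u_\ell,w_\ell,y$, in this order. Put $w_0=0$, $\epsilon=1/(2\ell)$ and $a=(8\sqrt\ell)^{-1/2}$, and impose
\[
|u_j|\le\tfrac14,\qquad w_j=w_{j-1}+\epsilon u_j,\qquad\epsilon y=aw_\ell .
\]
Thus $y=a\sum_ju_j$. Give $u_j$ the cost $\xi_j/2$, with independent uniform signs $\xi_j$, and give all other variables the cost $0$. After eliminating $y$ and the $w_j$, the derivative of the objective in $u_j$ is
\[
u_j-\frac{\xi_j}{2}+\epsilon\sum_{i\ge j}w_i+ay .
\]
Suppose that $|\sum_j\xi_j|\le4\sqrt\ell$, and consider the point with $u_j=\xi_j/4$ for all $j$. The first two terms add up to $-\xi_j/4$, and the last two have absolute value at most $1/16$ and $1/8$. The derivative thus has sign $-\xi_j$. So this point is the solution, and $y^*=\frac a4\sum_j\xi_j$.

Put $\Sigma_1=\sum_{j\le R}\xi_j$ and $\Sigma_2=\sum_{j>R}\xi_j$, and let $\Omega$ be the event that both are at most $2\sqrt\ell$ in absolute value. Reversing the signs $\xi_1,\dots,\xi_R$ preserves the law and the event $\Omega$. It also preserves the output $X_y$ of the agent holding $y$, who cannot see these signs. On $\Omega$ it changes $y^*$ by $a\Sigma_1/2$ up to sign. Hence
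\[
\bE(X_y-y^*)^2\ge\frac{a^2}{16}\,\bE\big[\Sigma_1^2\,{\bf 1}_\Omega\big]\ge\frac{a^2}{16}\Big(R-\frac{3R^2}{4\ell}\Big)\Big(1-\frac{R}{4\ell}\Big)\ge\frac{a^2R}{32}\ge\frac{\sqrt R}{400}.
\]
Here we used independence, $\bE\Sigma_1^4\le3R^2$ and Chebyshev's inequality. There are at least $N/(10R)$ segments, which gives the second bound. \qed

\end{document}
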